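# Horn-ALCHIQ Knowledge Bases with Auxiliary Symbols Are Polynomial Query Learnable up to Query Inseparability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact learning of an ontology that answers queries over a signature $\Sigma$ like an unknown target does, on a given data instance $\mathcal A_*$ consistent with the target. Ozaki, Persia and Mazzullo introduced this problem for $\mathcal{ELH}$ terminologies. They asked about more expressive languages, and about a model in which every example uses $\mathcal A_*$.

We show that in this model $\mathcal{ELHI}$, Horn-$\mathcal{ALCHI}$ and Horn-$\mathcal{ALCHIQ}$ are learnable with polynomially many queries of polynomial size, for instance queries, rooted conjunctive queries and arbitrary conjunctive queries. Targets and hypotheses range over the same class: both may use symbols outside $\Sigma$ and assertions about the individuals of $\mathcal A_*$. The learner runs in polynomial time if it has an $\mathcal{ELI}$ reasoner as an oracle.

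For a TBox target whose data changes arbitrarily but stays consistent with it, the total number of membership queries and counterexamples is bounded independently of the number of changes. Finally, polynomial learnability fails in this model without membership queries. For $\mathcal{ELHI}$ and conjunctive queries, it also fails if hypotheses cannot contain assertions.

## 1 Introduction

An ontology lets a data source return answers that are not stored in it. The domain experts who know what those answers should be often cannot write the axioms that produce them. Angluin's exact learning model describes how an ontology engineer can obtain the axioms by asking questions (Angluin 1988; Konev et al. 2018). The engineer may ask whether an answer is correct, or submit a draft and receive a counterexample.

If the draft must be logically equivalent to the target, polynomially many questions do not suffice even for $\mathcal{EL}$ (Konev et al. 2018). Ozaki, Persia and Mazzullo (2020) therefore required only *query inseparability*: the two ontologies must give the same answers on a fixed ABox $\mathcal A_*$. They proved that $\mathcal{ELH}$ terminologies are then learnable in polynomial time for instance queries (IQs) and rooted conjunctive queries, but not for all conjunctive queries (CQs). Their learner knows the whole vocabulary of the target and asks membership queries about ABoxes of its own making. They proposed two further directions: more expressive languages, and fixing the ABox in all examples.

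We take both steps together and reach Horn-$\mathcal{ALCHIQ}$, that is, Horn-$\mathcal{SHIQ}$ without transitivity. This logic has general concept inclusions, inverse roles, universal restrictions and at-most-one restrictions. Reasoning in it is ExpTime-complete, and a single assertion can generate exponentially many types of anonymous elements. A learner cannot afford to inspect them all.

We use inseparability of knowledge bases relative to a signature, as in Botoeva et al. (2016). The target may use symbols that the learner never sees. The learner may likewise use auxiliary symbols, both in inclusions and in assertions. This is why the earlier lower bound for CQs does not apply. Table 1 summarises the results.

| Targets | Hypotheses | Membership queries on | Queries | Learnable |
|---|---|---|---|---|
| $\mathcal{ELH}$ terminologies over $\Sigma$ | same class | any ABox | IQ, CQ$_r$ | ✓ (Ozaki et al.) |
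| $\mathcal{ELH}$ terminologies over $\Sigma$ | same class | any ABox | CQ | ✗ (Ozaki et al.) |
| $\mathcal{ELHI}$, Horn-$\mathcal{ALCHI}$ or Horn-$\mathcal{ALCHIQ}$, with auxiliary symbols and assertions | same class | $\mathcal A_*$ | IQ, CQ$_r$, CQ | **✓ Theorem 1** |
| $\mathcal{ELHI}$ TBoxes with auxiliary symbols | same class | $\mathcal A_*$ | CQ$_r$, CQ | **✗ Theorem 9** |
| $\mathcal{EL}$ terminologies over $\Sigma$ | as in Theorem 1 | none | IQ, CQ$_r$, CQ | **✗ Theorem 10** |

*Table 1: Polynomial query learnability up to inseparability on $\mathcal A_*$.*

The natural strategy is to submit the majority vote of all targets that are still possible. The difficulty is to express that vote in the logic. A small ontology gives each element few successors, whereas the vote may demand exponentially many. Indeed, no strategy based on counterexamples alone works.

Our main technical result removes this obstacle. Once the remaining targets nearly agree on each query of a suitable polynomial size, their vote on smaller queries is realised exactly by trees of polynomial outdegree. Membership queries enforce that agreement, and a small ontology can generate the trees.

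These hypotheses encode an exponential-time computation and are not meant to be read by a person. For CQs and Horn-$\mathcal{ALCHI}$ TBox targets, the last one can be replaced by a smallest inseparable TBox, using further computation but no further questions. Full proofs are in the appendix.

**Related Work.** The closest work is that of Ozaki, Persia and Mazzullo (2020), whose technique of identifying query terms we reuse. Learning up to equivalence was studied for lightweight logics by Konev, Ozaki and Wolter (2016) and Konev et al. (2018). Funk, Jung and Lutz (2021) considered whether a reasoner makes concepts learnable under a *known* $\mathcal{ELI}$ ontology, and proved that it does not. Grosser and Lutz (2026) study fitting Horn ontologies to given examples, without interaction.

The outer loop of our learner follows the halving method (Littlestone 1988) and its combination with membership queries (Hegedűs 1995; Hellerstein et al. 1996). Bshouty et al. (1996) studied exact learning with computational oracles. Our sampling step is an Occam argument (Blumer et al. 1987). The simulation of alternating machines is standard for Horn logics (Krötzsch, Rudolph and Hitzler 2013). Our lower bounds use queries that fold back along a path, an idea of Kikot, Kontchakov and Zakharyaschev (2011), and Angluin's (1990) approximate fingerprints.

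## 2 Basic Definitions

**Ontologies and Queries.** A *role* is a role name or its inverse. An $\mathcal{ELHI}$ *ontology*, or knowledge base, is a finite set of axioms
$$\top\sqsubseteq A,\quad A\sqcap A'\sqsubseteq B,\quad \exists r.A\sqsubseteq B,\quad A\sqsubseteq\exists r.B,\quad r\sqsubseteq r',\quad A(a),\quad r(a,b),$$
where $A,A',B$ are concept names, $r,r'$ are roles and $a,b$ are individuals. Horn-$\mathcal{ALCHI}$ also allows $A\sqsubseteq\bot$. Horn-$\mathcal{ALCHIQ}$ further allows $A\sqsubseteq(\le 1\,r.B)$.

These are the usual normal forms; for example, $A\sqsubseteq\forall r.B$ is written $\exists r^-.A\sqsubseteq B$. Inclusions with nested concepts can be normalised with fresh names and linear overhead, so we use them freely. The semantics is standard, with unique names. The unique name assumption matters only for number restrictions.

An *ABox* contains only assertions, and a *TBox* contains none. A *CQ* is an existentially closed conjunction of atoms over variables and individuals. It is *rooted* (in CQ$_r$) if every variable is connected to an individual, ignoring the direction of atoms. An *IQ* is a role assertion or a query $C(a)$ with $C$ an $\mathcal{ELI}$ concept. We regard IQs as CQs, so that they too have variables.

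**Tree Representation and Canonical Models.** Fix a finite signature $\Sigma$. A *tree* is a finite rooted tree whose nodes carry sets of concept names from $\Sigma$ and whose edges carry nonempty sets of $\Sigma$-roles, read from parent to child. We write:

- $\|C\|$ for the number of edges of $C$;
- $C\sqcap D$ for the result of identifying the roots of $C$ and $D$;
- $\exists R.C$ for the result of adding a new root, joined to the old one by an edge labelled $R$.

A tree $C$ gives CQs $C(a)$ and $\exists x\,C(x)$. The $\mathcal{ELI}$ concepts are the trees with singleton edge labels.

Let $\mathcal T$ be a Horn-$\mathcal{ALCHIQ}$ ontology with at most $n$ axioms, consistent with an ABox $\mathcal A$. The chase yields a *canonical model* $\mathcal U$ with the following standard properties (Eiter et al. 2008; Botoeva et al. 2016).

- **(U1)** $\mathcal T\cup\mathcal A$ entails a CQ iff the CQ has a match in $\mathcal U$.
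- **(U2)** The domain consists of disjoint, possibly infinite trees, one rooted at each individual. Each element has at most $n$ children. Roles hold only between individuals, or between a parent and a child.
- **(U3)** Without number restrictions, the roles between a parent and a child are determined by the axiom $A\sqsubseteq\exists r.B$ that created the child.

Without number restrictions, we use the chase that creates one child for each element and each applicable existential axiom.

Consistency and CQ entailment for Horn-$\mathcal{ALCHIQ}$ are in ExpTime in combined complexity (Eiter et al. 2008). Subsumption under $\mathcal{ELI}$ TBoxes is ExpTime-complete (Baader, Brandt and Lutz 2008).

**Learning Model.** Let $\mathfrak L$ be one of the three logics, let $\mathcal Q$ be IQ, CQ$_r$ or CQ, and let $\mathcal A_*$ be a nonempty $\Sigma$-ABox with $N$ individuals. In the framework $\mathfrak F(\mathfrak L,\mathcal A_*,\Sigma,\mathcal Q)$, the examples are the queries in $\mathcal Q$ over $\Sigma$ and these individuals. Targets and hypotheses are the $\mathfrak L$-ontologies that are consistent with $\mathcal A_*$ and mention no other individuals. They may use any concept and role names.

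We say that $\mathcal T$ *entails* $q$ if $\mathcal T\cup\mathcal A_*\models q$. Two ontologies are *inseparable* if they entail the same examples.

The learner is deterministic and receives $\Sigma$ and $\mathcal A_*$. A *membership query* asks whether the target $\mathcal T$ entails an example. An *inseparability query* submits a hypothesis. The reply is either "yes" or an arbitrary example on which hypothesis and target differ.

Let $\mu\ge1$ be the size of the largest counterexample received so far, with $\mu=1$ initially. *Polynomial query learnability* means that the learner always halts with an inseparable hypothesis, and that at every step the total size of its queries is polynomial in $|\mathcal T|$, $|\mathcal A_*|$, $|\Sigma|$ and $\mu$. One learner and one polynomial must serve for all $\mathcal A_*$ and $\Sigma$.

## 3 Polynomial Learnability

**Theorem 1.** *Let $\mathfrak L$ be $\mathcal{ELHI}$, Horn-$\mathcal{ALCHI}$ or Horn-$\mathcal{ALCHIQ}$, and let $\mathcal Q$ be IQ, CQ$_r$ or CQ. The framework $\mathfrak F(\mathfrak L,\mathcal A_*,\Sigma,\mathcal Q)$, in which hypotheses may contain auxiliary symbols and assertions, is polynomial query learnable. The learner asks $O(|\mathcal T|+\log\mu)$ inseparability queries. It runs in polynomial time with an oracle for $\mathcal{ELI}$ subsumption.*

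We present the argument for $\mathcal Q=\mathrm{CQ}$. The appendix gives the changes for the other two query languages.

**Candidates and their vote.** The learner keeps a guess $n\ge1$ for the number of axioms in the target, and a guess $m\ge1$ for the number of variables in counterexamples. Put
$$z=n+m+N+|\Sigma|,\qquad \varepsilon=\frac1{4z^3},\qquad K=24z^4,\qquad g=(4z^2+1)K .$$
Note that $z\ge4$. A query is *short* if it has at most $zg$ variables.

An *$n$-candidate* is a possible target with at most $n$ axioms whose symbols outside $\Sigma$ come from a fixed pool of $3n$ concept names and $2n$ role names. Up to renaming, every target with at most $n$ axioms is an $n$-candidate. Put $y=n+N+|\Sigma|$. There are nine forms of axioms, each with at most three symbols, and at most $4y$ choices per symbol. So there are at most $(9y)^{3n}$ candidates.

Let $V$ be a nonempty set of $n$-candidates, and let $\Pr[q]$ be the fraction of them that entail $q$. Call $q$ *accepted* if $\Pr[q]\ge1-\varepsilon$ and *rejected* if $\Pr[q]\le\varepsilon$. Call $V$ *settled* if every short example is accepted or rejected.

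In Lemmas 2–6, $V$ is settled. This has two immediate consequences.

- **(S1)** A short example with $\Pr[q]>\varepsilon$ is accepted. Hence a short conjunction of accepted CQs with disjoint variables is accepted: add one conjunct at a time, using $1-2\varepsilon>\varepsilon$.
- **(S2)** Given at most $2z^3$ short examples, some $t\in V$ entails exactly the accepted ones among them. This is the union bound.

No single candidate need agree with the vote on all short examples. Nor can we give each accepted query its own branch, since (U2) would then force an exponentially large hypothesis.

**Realising the vote with few successors.** Fix an individual $a$. A *context* $p$ is a tree with one marked node, and we identify it with the query $p(a)$. Its *depth* is the depth of the marked node. The context $p\cdot C$ is obtained by identifying the root of $C$ with the marked node. The context $p[R,C]$ is $p\cdot\exists R.C$ with the mark moved to the root of $C$.

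An accepted context $p$ is *prime* if, whenever $\|C\|+\|D\|\le K$ and both $p\cdot C$ and $p\cdot D$ are accepted, so is $p\cdot(C\sqcap D)$. The context consisting of one unlabelled node is prime by (S1).

*Example.* Suppose that in every candidate $a$ has exactly two $r$-successors, one satisfying $A$ but not $B$, and the other satisfying $B$ but not $A$. The context $r(a,x)$, marked at $x$, is not prime. Adding $A(x)$ makes it prime. ◁

In general a context can match exponentially many elements. Still, polynomially many additions make it prime, because each failure of primality splits the set of matches in almost every candidate.

**Lemma 2.** *Let $p$ be an accepted context of depth at most $m$ with $\|p\|\le(z-1)g$. Then $p\cdot E$ is prime for some tree $E$ with $\|E\|\le4z^2K$.*

Prime contexts will be the nodes of our trees. A context $p'=p[R',E]$ *covers* a pair $(R,C)$ if $R\subseteq R'$ and $p'\cdot C$ is accepted.

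We also need to control the edge labels. A label $R$ is *exact* if some accepted short query has terms $x,x'$ such that it contains $r(x,x')$ for all $r\in R$, and adding $r(x,x')$ for any other $\Sigma$-role $r$ makes it rejected.

**Lemma 3.** *Let $p$ be prime, of depth $d<m$, with $\|p\|\le dg$. Let $X$ be a nonempty set of pairs $(R,C)$ such that $\|C\|<m$ and $p\cdot\exists R.C$ is accepted. Then some prime context $p'=p[R',E]$, with $R'$ exact and $\|p'\|\le(d+1)g$, covers at least $|X|/(4z)$ pairs of $X$.*

This is the central step. Making a child prime may add a tree much larger than $K$, about which primality of the parent says nothing. Increasing $K$ from each level to the one above would give an exponential bound.

Instead, we first constrain the child by part of a small sample from $X$. The sample is chosen so that *every* element of *every* candidate that meets this constraint satisfies many pairs of $X$. No later extension can destroy that property, so one value of $K$ works at all depths. Repeated covering then gives the required trees.

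**Lemma 4.** *For each individual $a$ there is a tree $J_a$ of depth at most $m$ and outdegree $O(z^3)$, with exact edge labels, such that:*

1. *if $\|C\|\le m$ and $C(a)$ is accepted, then $C$ has a match at the root of $J_a$;*
2. *if $C$ is a subtree of $J_a$ that contains the root and $\|C\|\le m^2$, then $C(a)$ is accepted.*

Let $\mathcal I$ be the interpretation that consists of:

- the accepted assertions;
- the tree $J_a$, attached at each individual $a$;
- a disjoint copy of each *detached tree*.

A detached tree is a tree $C$ with $\|C\|<m$ such that $\exists x\,C(x)$ is accepted, but becomes rejected when any edge label is enlarged.

**Lemma 5.** *An example with at most $m$ variables holds in $\mathcal I$ iff it is accepted. If $\mathfrak L$ has no number restrictions, then the trees of $\mathcal I$ use fewer than $z^2$ distinct edge labels.*

**From trees to ontologies.** The interpretation $\mathcal I$ may be exponentially large. But its nodes have short addresses, and their labels can be computed from the addresses in exponential time. An ontology can carry out this computation using auxiliary symbols.

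**Lemma 6.** *Suppose that $V$ is the set of $n$-candidates that agree with a list $\mathcal E$ of classified examples. Then there is a hypothesis $\mathcal H$ in $\mathfrak L$, of size polynomial in $z+|\mathcal E|$, that entails exactly the examples true in $\mathcal I$. It can be computed in time $2^{\mathrm{poly}(z+|\mathcal E|)}$.*

**The learning algorithm.** Start with $n=m=1$ and an empty list $\mathcal E$. In each round, let $V$ be the set of $n$-candidates that agree with $\mathcal E$, and apply the first case that fits. Record every membership answer and every counterexample in $\mathcal E$. Stop as soon as an inseparability query is answered "yes".

1. If $V$ is empty, double $n$.
2. If $V$ is not settled, ask a membership query for a short example that is neither accepted nor rejected.
3. Otherwise submit the hypothesis of Lemma 6. If the counterexample has $m'>m$ variables, also submit one member of $V$, and set $m:=2m'$.

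Case 2 removes at least an $\varepsilon$ fraction of $V$. Case 3 either leaves at most an $\varepsilon$ fraction or more than doubles $m$. Theorem 1 follows by counting these events.

The assertions and the encoded computation can be removed from the final result.

**Corollary 7.** *Let $\mathcal Q=\mathrm{CQ}$ and let the target be a Horn-$\mathcal{ALCHI}$ TBox. With no further queries, but with no polynomial time bound, the learner can output a smallest inseparable Horn-$\mathcal{ALCHI}$ TBox. If the target is known to be over $\Sigma$, it can output a smallest such TBox over $\Sigma$.*

## 4 Data Updates

Ozaki, Persia and Mazzullo (2020) gave conditions on an update, such as bisimilarity with the old data, under which a learned ontology stays inseparable. We allow arbitrary updates and let the learner recompute its hypothesis. The quantity to bound is then the help it needs from the expert.

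Let $\mathcal A_1,\mathcal A_2,\dots$ be nonempty $\Sigma$-ABoxes, possibly chosen by an adversary. The ABox $\mathcal A_{i+1}$ is revealed once the learner has received "yes" on $\mathcal A_i$. All questions concern the current ABox.

**Theorem 8.** *Let $\mathfrak L$, $\mathcal Q$ and the hypotheses be as in Theorem 1. Let the target $\mathcal T$ be a TBox consistent with every $\mathcal A_i$. There is a learner that finds, for each $i$, a hypothesis $\mathcal H_i$ inseparable from $\mathcal T$ on $\mathcal A_i$. At every point of the whole sequence:*

1. *it has received $O(|\mathcal T|+\log\mu)$ counterexamples in total;*
2. *the total size of its membership queries, and the size of each hypothesis, are polynomial in $|\mathcal T|$, $|\Sigma|$, $\mu$ and the size of the largest ABox so far.*

The bounds do not depend on $i$. So for all but polynomially many updates, the learner's first hypothesis is correct and is found without a membership query. The theorem does not provide one hypothesis that is correct on all ABoxes.

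## 5 Limits of Learnability

The hypotheses of Lemma 6 use assertions to tell individuals from anonymous elements. A TBox cannot do this. In $\mathcal{ELHI}$, whatever concept name it derives at an individual, it also derives at every element that simulates that individual along roles and their inverses. This alone prevents efficient learning.

**Theorem 9.** *Let $\mathcal Q$ be CQ$_r$ or CQ. There is a signature $\Sigma$ and, for every $k\ge1$, an ABox $\mathcal A_k$ and $2^k$ target $\mathcal{ELHI}$ TBoxes, each of size $O(k^2)$, with the following property. Suppose a learner asks only about $\mathcal A_k$ and submits only $\mathcal{ELHI}$ TBoxes, with any auxiliary symbols. Then on some target it can be forced to ask queries of total size $\Omega(2^k/k^2)$, while all counterexamples have size $O(k^2)$.*

The proof exhibits $2^k$ small queries such that each target entails all but one of them. Any TBox that entails all of them, together with a few facts common to the targets, also entails an assertion that no target entails.

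Membership queries are needed too. In particular, Theorem 1 does not follow from the halving method alone.

**Theorem 10.** *In the frameworks of Theorem 1, polynomial query learning with inseparability queries alone is impossible. This holds even if $\mathcal A_*=\{A(a)\}$ and the targets are $\mathcal{EL}$ terminologies over $\Sigma$.*

## 6 Conclusion

With auxiliary symbols and assertions in hypotheses, query inseparable ontologies can be learned with polynomially many queries for logics up to Horn-$\mathcal{ALCHIQ}$. The learner needs neither invented data nor the target's full vocabulary, and its computation reduces to standard reasoning.

Three questions remain. Our tree construction needs canonical models of bounded degree, so it does not cover transitive roles. It also does not cover disjunction. Finally, Theorem 9 leaves open whether TBox hypotheses suffice for a fixed ABox when membership queries may use other ABoxes.

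## A Proofs for Section "Polynomial Learnability"

For $t\in V$, let $\mathcal U_t$ be its canonical model on $\mathcal A_*$. A *neighbour* of an element $v$ is an element, possibly $v$ itself, related to $v$ by a $\Sigma$-role. By (U2), every element has at most $z$ neighbours.

Let $W_t(p)$ be the set of images of the marked node under matches of $p(a)$ in $\mathcal U_t$. If $p$ has depth $d$, then $|W_t(p)|\le z^d$. Also, $W_t(p\cdot C)$ consists of the elements of $W_t(p)$ at which $C$ has a match.

### Proof of Lemma 2

Define
$$\Phi(p)=\frac1{|V|}\sum_{t\in V}\log_2\bigl(1+|W_t(p)|\bigr).$$
For contexts of depth at most $m$ we have $0\le\Phi(p)\le z^2$.

Suppose that $p$ is accepted but not prime, and that $\|p\|+K\le zg$. Take $C,D$ witnessing the failure. The query $p\cdot(C\sqcap D)$ is short and not accepted, so it is rejected. Hence, for at least a $1-2\varepsilon$ fraction of $t\in V$, the set $W_t(p)$ is nonempty and its subsets $W_t(p\cdot C)$ and $W_t(p\cdot D)$ are disjoint.

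For such a $t$, let these three sets have sizes $c,\alpha,\beta$. Then $c\ge1$ and $\alpha+\beta\le c$, so
$$(1+\alpha)(1+\beta)\le(1+c/2)^2\le(3/4)^2(1+c)^2.$$
For all other $t$ we still have $\alpha,\beta\le c$. Therefore
$$\Phi(p\cdot C)+\Phi(p\cdot D)\le2\Phi(p)-2(1-2\varepsilon)\log_2(4/3)\le2\Phi(p)-\tfrac12 .$$

One of the two accepted extensions thus lowers $\Phi$ by at least $1/4$, and it adds at most $K$ edges. Repeat this step. The assumption $\|p\|\le(z-1)g$ leaves room for $4z^2+1$ steps, but $\Phi\ge0$ permits at most $4z^2$. So a prime context is reached within $4z^2$ steps. ∎

### Proof of Lemma 3

*Step 1: choose a sample.* For $t\in V$, $v\in W_t(p)$ and a neighbour $w$ of $v$, let $X(t,v,w)$ be the set of pairs $(R,C)\in X$ such that all roles of $R$ hold from $v$ to $w$ and $C$ has a match at $w$. The number of such triples is at most
$$(9z)^{3n}z^m\le(9z)^{3z}<e^{4z^2}.$$
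Call a triple *light* if $|X(t,v,w)|<|X|/(2z)$.

Draw $k=24z^3$ pairs $(R_i,C_i)$ independently and uniformly from $X$. For a light triple, the Chernoff bound shows that at least $k/z$ draws lie in $X(t,v,w)$ with probability at most $e^{-k/(6z)}=e^{-4z^2}$. By the union bound, we can fix a sample such that

> (∗) a triple whose set contains at least $k/z$ of the draws is not light.

*Step 2: find a large compatible part of the sample.* For nonempty $I\subseteq\{1,\dots,k\}$, put
$$R_I=\bigcup_{i\in I}R_i,\qquad C_I=\mathop{\sqcap}_{i\in I}C_i,\qquad E_I=\exists R_I.C_I .$$
Then $\|E_I\|\le|I|\,m$. Partition $\{1,\dots,k\}$ into as few blocks as possible such that $p\cdot E_I$ is accepted for every block $I$. Such partitions exist, since singleton blocks qualify. By minimality, $p\cdot E_{I\cup I'}$ is rejected for any two distinct blocks $I,I'$.

Suppose there are $z+1$ distinct blocks $I_0,\dots,I_z$. Their trees have at most $km\le K$ edges in total. Since $p$ is prime, the query
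$$p\cdot(E_{I_0}\sqcap\dots\sqcap E_{I_z})$$
is accepted. By (S2), some $t$ entails it but entails none of the queries $p\cdot E_{I_i\cup I_j}$ with $i\ne j$.

In a match in $\mathcal U_t$, the image of the marked node has at most $z$ neighbours. So two blocks $I_i,I_j$ use the same neighbour. This gives a match of $p\cdot E_{I_i\cup I_j}$, a contradiction. Hence there are at most $z$ blocks, and some block $I$ has $|I|\ge k/z$.

*Step 3: make the child prime.* Choose a maximal $R'\supseteq R_I$ such that $p[R',C_I]$ is accepted. Then $R'$ is exact. This context has at most $dg+K\le(z-1)g$ edges. By Lemma 2 it extends to a prime context $p'$ with
$$\|p'\|\le dg+K+4z^2K=(d+1)g .$$

*Step 4: count the covered pairs.* For every $t$ that entails $p'$, fix a match. Let $v_t$ and $w_t$ be the images of the marked nodes of $p$ and $p'$. The set $X(t,v_t,w_t)$ contains all draws indexed by $I$. By (∗), it has at least $|X|/(2z)$ elements.

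For $(R,C)\in X$, let $\pi(R,C)$ be the fraction of $t\in V$ that entail $p'$ and satisfy $(R,C)\in X(t,v_t,w_t)$. The average of $\pi$ over $X$ is at least $(1-\varepsilon)/(2z)$. So the fraction of pairs with $\pi(R,C)>\varepsilon$ is at least
$$\frac{1-\varepsilon}{2z}-\varepsilon\ge\frac1{4z}.$$

Take such a pair. By (S1), the query obtained from $p'\cdot C$ by enlarging the label $R'$ to $R'\cup R$ is accepted. It implies both $p'\cdot C$ and $p[R'\cup R,C_I]$, so these are accepted too. Maximality of $R'$ gives $R\subseteq R'$. Thus $p'$ covers $(R,C)$. ∎

### Proof of Lemma 4

The nodes of $J_a$ are prime contexts, and the root is the one-node context. Label a node $p$ with all $A\in\Sigma$ such that $p\cdot A$ is accepted.

If $p$ has depth less than $m$, start with all pairs $(R,C)$ such that $\|C\|<m$ and $p\cdot\exists R.C$ is accepted. Apply Lemma 3 repeatedly to the pairs not yet covered. Each resulting $p'=p[R',E]$ becomes a child of $p$, with edge label $R'$. There are $2^{O(z^2)}$ pairs, and each child covers at least a $1/(4z)$ fraction of those remaining. So $O(z^3)$ children cover all pairs.

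*Part 1.* We show by induction on $C$ that if $p$ is a node of depth $d$, $\|C\|\le m-d$ and $p\cdot C$ is accepted, then $C$ has a match at $p$.

Every concept name at the root of $C$ is in the label of $p$. For each branch $\exists R.C'$ at that root, $p\cdot\exists R.C'$ is accepted, so some child $p'$ covers $(R,C')$. The edge to $p'$ carries all roles of $R$, and $C'$ has a match at $p'$ by induction.

*Part 2.* We show by induction that if $C$ is a subtree of $J_a$ with top node $p$ and $\|C\|\le m^2$, then $p\cdot C$ is accepted.

Let $p'$ be a child of $p$ in $C$, with edge label $R'$, and let $C'$ be the part of $C$ rooted at $p'$. By induction $p'\cdot C'$ is accepted. It implies $p\cdot\exists R'.C'$, which is therefore accepted. Also $p\cdot A$ is accepted for every $A$ in the label of $p$. These conjuncts have at most $m^2\le K$ edges in total, so primality combines them one at a time. ∎

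### Proof of Lemma 5

*Accepted queries hold in $\mathcal I$.* Let $q$ be accepted, with at most $m$ variables. As long as possible, replace a variable by another variable of the query or by an individual, keeping the query accepted. The result $q'$ implies $q$, and each of its at most $m(m+N)$ further replacements is rejected.

By (S2), some $t$ entails $q'$ and none of these replacements. A match of $q'$ in $\mathcal U_t$ therefore sends the variables injectively to anonymous elements. By (U2), a connected set of variables is sent onto a subtree, and only the top of that subtree can be adjacent to an individual. So $q'$ is a conjunction, with disjoint variables, of queries of three kinds:

- assertions;
- queries $C(a)$ with $\|C\|\le m$;
- queries $\exists x\,C(x)$ with $\|C\|<m$.

Each conjunct is accepted. Those of the first kind hold in $\mathcal I$ by definition, and those of the second by Lemma 4(1). For the third kind, enlarge edge labels as long as the query stays accepted. This produces a detached tree in which $C$ has a match.

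*Queries that hold in $\mathcal I$ are accepted.* Take a match of a query $q$ with at most $m$ variables. It uses at most $m$ anonymous nodes. Form the conjunction of:

- all accepted assertions;
- $\exists x\,C(x)$, for each detached tree $C$ that the match meets;
- $C_a(a)$ for each individual $a$, where $C_a$ consists of the root of $J_a$ and the paths to the nodes used in $J_a$.

This conjunction has at most $m^2$ variables and implies $q$. Each conjunct is accepted, by definition or by Lemma 4(2). By (S1), $q$ is accepted.

*Edge labels.* All labels in the trees of $\mathcal I$ are exact. Suppose there are $z^2$ distinct exact labels. Take a witnessing query for each, together with its at most $2|\Sigma|$ rejected extensions. These are at most $2z^3$ queries, so by (S2) some $t$ agrees with the vote on all of them.

Each of the $z^2$ labels is then precisely the set of $\Sigma$-roles on some ordered pair of elements of $\mathcal U_t$. Without number restrictions, (U2) and (U3) allow at most $N^2+2n<z^2$ nonempty sets of this kind, a contradiction. ∎

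### Proof of Lemma 6

*Computing the forest.* Let $\omega$ be a word that lists $\Sigma$, $\mathcal A_*$, $\mathcal E$, and $n,m$ in unary. There are $2^{\mathrm{poly}(|\omega|)}$ candidates and short queries, and consistency and entailment are in ExpTime. So $V$ and all accepted short queries can be computed in time $2^{\mathrm{poly}(|\omega|)}$.

The conclusion of Lemma 3 refers only to acceptance of short queries, so each child in $J_a$ can be found by exhaustive search. Always take the lexicographically first choice. This computes $\mathcal I$ in exponential time.

Hang the detached trees from the leaves of an unlabelled binary tree of polynomial depth, and attach that tree below an individual. All new edges have the empty label, so no $\Sigma$-query is affected. The resulting forest $F$ has polynomial depth and outdegree. A node at depth $d$ has an address $(i_0,\dots,i_d)$, where $i_0$ is an individual and the other entries are child numbers.

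*Generating addresses.* First suppose that $\mathfrak L$ has no number restrictions. By Lemma 5, $F$ has at most $z^2$ edge labels, counting the empty one. Consider the following polynomially many questions about a node.

- Does it carry $A\in\Sigma$? The *output name* of this question is $A$.
- Does it have an $i$-th child, with edge label $R$? The output name is a fresh $O_{i,R}$.

Put into $\mathcal H$ the accepted assertions, and the assertions $\mathit{Lev}_0(a)$ and $\mathit{Pos}_{0,a}(a)$ for every individual $a$. With fresh role names $e_R$, add
$$e_R\sqsubseteq r\quad(r\in R),\qquad \exists e_R^-.\mathit{Pos}_{j,i}\sqsubseteq \mathit{Pos}_{j,i},$$
$$\mathit{Lev}_d\sqcap O_{i,R}\sqsubseteq\exists e_R.(\mathit{Lev}_{d+1}\sqcap \mathit{Pos}_{d+1,i}).$$
These axioms generate $F$, provided each node receives exactly the output names of the questions whose answer is "yes".

*Answering the questions.* ExpTime equals alternating polynomial space (Chandra, Kozen and Stockmeyer 1981). So a fixed alternating machine with polynomially many tape cells answers a question, given $\omega$, the question and the address. We treat accepting states as universal states without transitions.

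For each question, take separate fresh concept names $\mathit{Cell}_{j,\gamma}$, $\mathit{Head}_{j,\theta}$ and $\mathit{Acc}$, and separate fresh role names $v_{j,\delta}$. Here $j$ is a cell, $\gamma$ a tape symbol, $\theta$ a state and $\delta$ a transition.

Encode each address entry by a block of fixed length. Inclusions with left side $\mathit{Pos}_{j,i}$ write entry $i$ into block $j$. Inclusions with left side $\mathit{Lev}_d$ write the rest of the initial configuration.

Suppose that $\delta$, applied in state $\theta$ to symbol $\gamma$ in cell $j$, writes $\gamma'$, enters $\theta'$ and moves to cell $j'$. Add
$$\mathit{Head}_{j,\theta}\sqcap \mathit{Cell}_{j,\gamma}\sqsubseteq\exists v_{j,\delta}.(\mathit{Head}_{j',\theta'}\sqcap \mathit{Cell}_{j,\gamma'}),$$
$$\exists v_{j,\delta}^-.\mathit{Cell}_{l,\eta}\sqsubseteq \mathit{Cell}_{l,\eta}\qquad\text{for all }l\ne j\text{ and all }\eta .$$
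Also add
$$\mathit{Head}_{j,\theta}\sqcap \mathit{Cell}_{j,\gamma}\sqcap\mathop{\sqcap}_{\delta\in\Delta}\exists v_{j,\delta}.\mathit{Acc}\sqsubseteq \mathit{Acc}.$$
For universal $\theta$, the set $\Delta$ consists of all applicable transitions. For existential $\theta$, there is one such axiom for each applicable transition, with $\Delta$ its singleton. Finally add $\mathit{Lev}_d\sqcap \mathit{Acc}\sqsubseteq O$ for all $d$, where $O$ is the output name of the question.

Below each forest node, the chase builds the computation tree for each question. It derives $\mathit{Acc}$ exactly at the accepting configurations. The new nodes of these computation trees carry no $\mathit{Lev}$ names, no $\mathit{Pos}$ names and no $\Sigma$-symbols. Tape contents are copied only along the roles $v_{j,\delta}$, so different computations do not interfere.

By induction on depth, the chase generates exactly the nodes of $F$, with their correct labels. Every assertion of $\mathcal A_*$ is accepted. Hence the $\Sigma$-part of the canonical model of $\mathcal H\cup\mathcal A_*$ is $\mathcal I$, up to isolated unlabelled elements.

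*Number restrictions.* In this case there may be many edge labels, so we assemble them one role at a time. Use the questions "is there an $i$-th child?" and "is there an $i$-th child whose edge carries $r$?", with output names $O_i$ and $O_{i,r}$. Replace the axioms that mention $e_R$ by
$$\top\sqsubseteq(\le1\,f_i.\top),\qquad e_{i,r}\sqsubseteq f_i,\qquad e_{i,r}\sqsubseteq r,\qquad O_{i,r}\sqsubseteq\exists e_{i,r}.\top,$$
$$\mathit{Lev}_d\sqcap O_i\sqsubseteq\exists f_i.(\mathit{Lev}_{d+1}\sqcap \mathit{Pos}_{d+1,i}),\qquad \exists f_i^-.\mathit{Pos}_{j,l}\sqsubseteq \mathit{Pos}_{j,l}.$$
Functionality of the fresh role $f_i$ identifies all witnesses for the $i$-th child, and nothing else. The chase again generates $F$.

In both cases $\mathcal H$ is consistent with $\mathcal A_*$ and has polynomial size. ∎

### The other query languages

We need Lemmas 5 and 6 when $V$ is settled only for the examples in $\mathcal Q$.

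*Rooted CQs.* Omit the detached trees. Contexts are rooted queries. Rootedness is preserved by conjunction, by replacing variables, and by adding atoms on existing terms. In the proof of Lemma 5, a rooted $q'$ has no conjunct $\exists x\,C(x)$. So (S1) and (S2) are applied only to rooted queries, and the proofs are otherwise unchanged.

*IQs.* Use only trees with singleton edge labels, and omit the detached trees. Lemma 2 is unchanged. Apply Lemma 3 to the pairs with one label $\{r\}$ at a time, and put $R'=\{r\}$ in Step 3. Exactness is not needed, since there are at most $2|\Sigma|$ labels. This gives both parts of Lemma 4, with outdegree $O(z^4)$.

An accepted IQ with at most $m$ variables holds in $\mathcal I$, by definition or by Lemma 4(1). Conversely, suppose such an IQ has a match in $\mathcal I$. Then it is implied by at most $m$ accepted role assertions and at most $m+1$ queries $C_a(a)$ that are accepted by Lemma 4(2). Its probability is thus at least $1-(2m+1)\varepsilon>\varepsilon$, so it is accepted. The proof of Lemma 6 is unchanged.

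### Proof of Theorem 1

Let $n_0\ge1$ bound the number of axioms of the normalised target, with $n_0=O(|\mathcal T|)$. Once $n\ge n_0$, a renamed copy of the target stays in $V$. Hence $n\le2n_0$ throughout.

Every round that does not stop either doubles $n$ or removes a candidate. For a counterexample with more than $m$ variables, the additional query in Case 3 ensures this. So the learner halts, and it halts only after "yes".

Consider any point of the run. We have $m\le2\mu$, so all values of $z$ so far are at most
$$\bar z=2n_0+2\mu+N+|\Sigma| .$$
Fix a value of $n$, and recall that $y=n+N+|\Sigma|$.

*Membership queries.* Each leaves a nonempty set containing at most a $1-1/(4\bar z^3)$ fraction of $V$. So there are at most $12n\bar z^3\ln(9\bar z)$ of them.

*Counterexamples to $\mathcal H$ with at most $m$ variables.* By Lemmas 5 and 6, the target disagrees with the vote on such an example. So at most an $\varepsilon$ fraction of $V$ remains. Since $z\ge4$, we have $\varepsilon^{-2}=16z^6>(9y)^3$. Hence $V$ is empty after at most $2n$ such counterexamples. Summed over all values of $n$, there are at most $8n_0$.

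*Larger counterexamples to $\mathcal H$.* Each more than doubles $m$. So there are at most $1+\log_2\mu$ in the whole run, and each causes one additional query.

This gives $O(|\mathcal T|+\log\mu)$ inseparability queries. The list $\mathcal E$ contains polynomially many short queries and counterexamples, and it contains no hypotheses. So $|\mathcal E|$ is polynomial, and by Lemma 6 so is the size of every hypothesis.

Each computation of the learner takes time exponential in its current data $\omega$ and has an output of polynomial length. Each output bit is therefore an ExpTime predicate of $\omega$, and reduces in polynomial time to $\mathcal{ELI}$ subsumption. ∎

### Proof of Corollary 7

Run the learner for Horn-$\mathcal{ALCHI}$, and let $\mathcal H$ be its result. Inseparability of Horn-$\mathcal{ALCHI}$ knowledge bases by $\Sigma$-CQs is decidable (Botoeva et al. 2016). Enumerate TBoxes by size, up to renaming of auxiliary symbols, or enumerate only those over $\Sigma$. Output the first that is inseparable from $\mathcal H$ on $\mathcal A_*$. The target guarantees that the search stops. ∎

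## B Proofs for Section "Data Updates"

### Proof of Theorem 8

Use only TBoxes as candidates. Their number is at most $(9(n+|\Sigma|))^{3n}$, whatever the ABox. Keep $n$, $m$ and $\mathcal E$ from one ABox to the next, and store each example together with its ABox.

Let $V_0$ be the set of $n$-candidates that are consistent with all stored ABoxes and agree with $\mathcal E$. On the current ABox, run the algorithm with the set $V\subseteq V_0$ of candidates that are also consistent with this ABox. Lemma 6 still applies, because $V$ is still computable in exponential time from $\omega$. As before, $n\le2n_0$, and the learner halts on each ABox.

Whenever an answer is recorded, the current ABox is stored with it. The new $V_0$ is then exactly the part of $V$ that agrees with the answer. So $V_0$ shrinks at least by the factors used in the proof of Theorem 1.

The counts in that proof therefore hold for the whole sequence, with $y=n+|\Sigma|$ and with $\bar z$ defined from the largest ABox so far. An update answered immediately by "yes" adds nothing to $\mathcal E$. Thus the bound on hypothesis size is also independent of the number of updates. ∎

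## C Proofs for Section "Limits of Learnability"

### Proof of Theorem 9

*The ABox.* Let $\Sigma=\{A,B,Z,L_0,L_1,r,s,u\}$. Define
$$G_k=\exists s^k.\mathop{\sqcap}_{j=1}^k\bigl(\exists u^{2k-j}.L_0\sqcap\exists u^{2k-j}.L_1\bigr),$$
$$G_{j-1}=\exists r.(L_0\sqcap G_j)\sqcap\exists r.(L_1\sqcap G_j)\qquad(1\le j\le k).$$

The ABox $\mathcal A_k$ contains $A(b)$, $Z(e)$, and a separate component that represents $G_0$ with shared subconcepts. This component has a root $c$ and individuals $c_{j,i}$ labelled $L_i$, for $1\le j\le k$ and $i\in\{0,1\}$. There are $r$-edges from $c$ to both $c_{1,i}$, and from each $c_{j,i}$ with $j<k$ to both $c_{j+1,i'}$. A copy of the tree $G_k$ is attached at each $c_{k,i}$.

*The targets.* Write $\hat r$ and $\hat s$ for the edge labels $\{r,u^-\}$ and $\{s,u^-\}$. In a TBox, each stands for an auxiliary role included in both members of the label. For $v\in\{0,1\}^k$, put
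$$D_v=\mathop{\sqcap}_{j=1}^k\exists u^{2k-j}.L_{1-v_j}.$$
For $w\in\{0,1\}^k$, the TBox $\mathcal T_w$ has four groups of axioms.

1. $\top\sqsubseteq\exists r^-.Z\sqcap\exists s^-.Z\sqcap\exists u^-.Z$ and $Z\sqsubseteq L_0\sqcap L_1\sqcap B\sqcap\exists r.Z\sqcap\exists s.Z\sqcap\exists u.Z$.
2. $A\sqsubseteq\exists\hat r.(A\sqcap L_0)\sqcap\exists\hat r.(A\sqcap L_1)$.
3. $A\sqsubseteq Y_0$ and, for $1\le j\le k$ and $i\in\{0,1\}$,
$$Y_{j-1}\sqsubseteq\exists\hat s.(Y_j\sqcap P_{j,i}),\qquad\exists\hat s^-.P_{j,i}\sqsubseteq P_{j,i},$$
$$P_{j,1-w_j}\sqsubseteq Y,\qquad Y_k\sqcap Y\sqcap P_{j,i}\sqsubseteq\exists u^{2k-j}.L_{1-i}.$$
4. $G_0\sqsubseteq B$, written with auxiliary names for the $G_j$.

The ABox and each $\mathcal T_w$ have size $O(k^2)$. Group 3 creates a binary $\hat s$-tree of depth $k$ below every $A$-element. Its leaves are named by the words $v\in\{0,1\}^k$, and $D_v$ is attached at leaf $v$ iff $v\ne w$.

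Let $\mathcal W$ be the canonical model of $\mathcal A_k\cup\{B(c)\}$ under groups 1–3, modified so that $D_v$ is attached at *every* leaf $v$.

*Claim 1. On $\Sigma$, the canonical model of $\mathcal T_w$ is $\mathcal W$ without the paths of $D_w$ below leaves named $w$, and without their descendants.*

The name $B$ occurs on no left side, so it suffices to show that group 4 adds $B$ only at $c$. Elements in $Z$ already carry $B$. Outside $Z$, all $r$-, $s$- and $u$-successors are again outside $Z$, and only $c$ and the $A$-elements start an $r$-path of length $k$.

From an $A$-element, follow the unique $r$-path with labels $L_{w_1},\dots,L_{w_k}$. The $s$-paths of length $k$ from its end lead exactly to the leaves of the $\hat s$-tree there. Take a leaf $v$. Its upward $u$-path of length $2k-j$ ends at an element with label $L_{w_j}$ and without $L_{1-w_j}$. So the leaf satisfies $\exists u^{2k-j}.L_{1-w_j}$ only if $D_v$ is attached and $v_j=w_j$. This cannot hold for all $j$. Hence $G_0$ fails at every $A$-element, which proves the claim.

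By Claim 1, a query that is false in $\mathcal W$ is entailed by no target. A query $q$ that is true in $\mathcal W$ is entailed by all but at most $|q|$ targets, since each element of a match is missing for at most one $w$. The targets are pairwise separable, because $(\exists s^k.D_w)(b)$ is entailed by all of them except $\mathcal T_w$.

For a tree $C$, let $C^+$ be $C$ with $\exists r^-.Z\sqcap\exists s^-.Z\sqcap\exists u^-.Z$ attached at every node. The following *tests* are true in $\mathcal W$, for all $i\in\{0,1\}$ and $v\in\{0,1\}^k$:
$$B(c),\qquad(L_0\sqcap L_1\sqcap\exists r.Z\sqcap\exists s.Z\sqcap\exists u.Z)^+(e),$$
$$(\exists\hat r.(A\sqcap L_i))^+(b),\qquad(\exists\hat s^k.D_v)^+(b).$$
One more test, $B(b)$, is false in $\mathcal W$. All tests are rooted and have size $O(k^2)$.

*Claim 2. Every $\mathcal{ELHI}$ TBox $\mathcal H$ disagrees with $\mathcal W$ on some test.*

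Suppose $\mathcal H$ entails all tests that are true in $\mathcal W$, and let $\mathcal U$ be its canonical model on $\mathcal A_k$. The individual $b$ occurs only in $A(b)$, and unique names are irrelevant in $\mathcal{ELHI}$. Reinterpreting $b$ as any $A$-element therefore gives another model. So every $A$-element of $\mathcal U$ satisfies the trees tested at $b$. Likewise, every $Z$-element satisfies the tree tested at $e$.

Starting at $b$, choose $\hat r$-successors in $A\sqcap L_0$ and in $A\sqcap L_1$ for $k$ levels, as the tests provide. At the end of the path with label sequence $v$, choose a match of $(\exists\hat s^k.D_v)^+$. The end of this $\hat s$-path satisfies $\exists u^{2k-j}.L_{1-v_j}$ by $D_v$. It satisfies $\exists u^{2k-j}.L_{v_j}$ by walking back along the chosen edges. We obtain a match of the tree $G_0$ at $b$ in which every image has an $r$-, an $s$- and a $u$-predecessor in $Z$.

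The tree $G_0$ is the unfolding of the component of $c$. For an individual $a$ of this component, let $S(a)$ consist of $Z^{\mathcal U}$ and the images of all copies of $a$. For every role assertion $\rho(a,a')$, each element of $S(a)$ has a $\rho$-successor in $S(a')$, and each element of $S(a')$ has a $\rho$-predecessor in $S(a)$. For every assertion $L_i(a)$, we have $S(a)\subseteq L_i^{\mathcal U}$.

Define an interpretation on the nonempty subsets of the domain of $\mathcal U$:

- A concept name holds at $X$ if it holds at all elements of $X$.
- A role $\rho$ holds from $X$ to $X'$ if each element of $X$ has a $\rho$-successor in $X'$ and each element of $X'$ has a $\rho$-predecessor in $X$.

This interpretation satisfies every normal-form inclusion of $\mathcal H$. For an existential axiom, collect one witness for each element of $X$. The other four forms follow directly from the definition.

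Interpreting each $a$ in the component of $c$ as $S(a)$, $b$ as $\{b\}$ and $e$ as $\{e\}$ gives a model of $\mathcal A_k$ too. Since $B(c)$ is entailed, $b\in S(c)\subseteq B^{\mathcal U}$. So $\mathcal H$ entails $B(b)$, which proves the claim.

*The adversary.* Answer each membership query according to $\mathcal W$. Answer each inseparability query with a test from Claim 2. Discard the targets that disagree with $\mathcal W$ on the query or test used.

A membership query $q$ discards at most $|q|$ targets, and an inseparability query discards $O(k^2)$. All replies are correct for every remaining target, and the learner cannot safely stop while two remain. So its queries have total size $\Omega(2^k/k^2)$. ∎

### Proof of Theorem 10

Let $k$ be large and even. Let $\Theta$ be a set of $k^4$ concept names, and let $\Sigma=\Theta\cup\{A,r\}$. Form each of the sets $P_1,\dots,P_k$ independently, from $k$ independent uniform draws from $\Theta$. The random target is
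$$A\sqsubseteq\mathop{\sqcap}_{j=1}^k\exists r.\mathop{\sqcap}(\Theta\setminus P_j).$$
For $Q\subseteq\Theta$, it entails $q_Q=(\exists r.\mathop{\sqcap}Q)(a)$ iff some $P_j$ is disjoint from $Q$.

Take a hypothesis with fewer than $h=2^{k/2}$ axioms. By (U2), $a$ has at most $h$ $r$-successors in its canonical model. For each of them, let $M_i$ be the set of names in $\Theta$ that it lacks.

*Case 1: some $|M_i|\le k^2$.* The hypothesis entails $q_{\Theta\setminus M_i}$. The target does so only if some $P_j\subseteq M_i$, which has probability at most $k\cdot k^{-2k}\le2^{-k}$.

*Case 2: all $|M_i|>k^2$.* Greedy selection gives a set $Q$ that meets every $M_i$, with $|Q|\le k^2\ln h+1\le k^3/2$. The hypothesis does not entail $q_Q$. The target fails to entail it only if every $P_j$ meets $Q$, which has probability at most $(k|Q|/k^4)^k\le2^{-k}$.

So every such hypothesis has a polynomial-size counterexample that is valid for all targets outside a set of probability $2^{-k}$. The adversary returns this counterexample.

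After polynomially many queries of polynomial size, the remaining targets have probability greater than $1/2$. They are not all inseparable, as one sees by applying the same two cases with one of them as the hypothesis. Hence the learner cannot yet stop with a hypothesis that is correct for all of them. ∎
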